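# The exact convergence rate of the forward-backward penalty scheme for basis pursuit with Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the speed of the extrapolated forward-backward penalty scheme (**NFBP**) of Artsawang and Ungchittrakool on the problem used to test it, the minimization of $\|x\|_1$ subject to $Ax=b$. The $l\times k$ matrix $A$ is Gaussian, $l/k$ stays away from $0$ and $1$, and the normalized vector $b$, the starting point and the parameters do not depend on $A$. The product of the step size $\lambda_n$ and the penalty parameter is a constant below the usual stability bound, and the extrapolation parameters lie in a compact subset of $[0,1)$. For $\lambda_n=\lambda_1n^{-a}$ with $0<a\le1$, we prove that the relative error of the $n$-th iterate has the exact order $(\lambda_1+\dots+\lambda_n)^{-1}+\lambda_n^{2/3}$. This holds for large $n$ and $k$, with any prescribed probability below one and with constants independent of the dimension, as long as this order is at least $k^{-1/4}$. In this range the choice $\lambda_n=1/n$ gives $1/\log n$, the best choice $a=3/5$ gives $n^{-2/5}$, and extrapolation changes neither order. No fixed nonincreasing null sequence of step sizes improves on $n^{-2/5}$ as $k\to\infty$. A restarted penalty scheme with Nesterov's inertia reaches $O(n^{-4/5})$, down to accuracy $k^{-1/3}$.

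*Key words and phrases.* Forward-backward penalty method, basis pursuit, iterative soft thresholding, average-case rate, lower bound.

## 1. Introduction

Let $f$ be a proper convex lower semicontinuous function on a real Hilbert space, and let $g$ be convex with Lipschitz continuous gradient. Consider the problem

$$\min_{x\in\arg\min g}f(x).\tag{1.1}$$

Attouch, Czarnecki and Peypouquet [4] solved (1.1) without projections, by taking one forward-backward step on $f+\beta_ng$ at each iteration and letting $\beta_n$ grow. Artsawang and Ungchittrakool [3] added an extrapolation:

$$(\mathbf{NFBP})\quad\begin{cases}y_n=\mathbf{prox}_{\lambda_nf}\big(x_n-\lambda_n\beta_n\nabla g(x_n)\big),\\ x_{n+1}=y_n+\alpha_n(y_n-x_n).\end{cases}\tag{1.2}$$

The case $\alpha_n=0$ is the scheme (**FB**) of [4]. The theorems of [3] give convergence but no rate. Their motivation is to handle a linear constraint without inverting $AA^T$, and the evidence for the extrapolation is an experiment with $\lambda_n=1/n$ on the basis pursuit problem

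$$\text{minimize }\|x\|_1\quad\text{subject to }Ax=b,\qquad A\in\mathbb R^{l\times k},\ l<k.\tag{1.3}$$

There $A$, $b$ and $x_1$ are drawn at random, $f=\|\cdot\|_1$ and $g=\frac12\|A\cdot-b\|^2$, so that (1.2) is iterative soft thresholding with a vanishing threshold. The experiment raises three questions. How fast do the iterates approach the solution of a large problem? Which parameters are best? Does the extrapolation improve the rate?

The existing theory does not answer them. For (**FB**) with $\lambda_n\sim n^{-a}$ and $1/2<a<1$, Boţ, Chenchene, Csetnek and Hulett [7] obtain the rate $o(n^{a-1})$ for the objective value. Converting this into a distance through a polyhedral error bound introduces constants that depend on the instance. The linear rates for a fixed threshold [8] also depend on the instance. Dimension-free linear rates are known when the solution is a sparse, recoverable vector [15, 19]. But when $b$ is independent of $A$, the solution has exactly $l$ nonzero entries, and the restricted strong convexity behind those results fails. In this regime Li and Wei [13] proved convergence of an approximate message passing iteration, letting first the dimension and then the number of steps tend to infinity. For random linear programs, Xiong [20] proved iteration bounds polynomial in the dimension for a restarted primal-dual method.

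We answer the three questions for Gaussian $A$ with $l$ proportional to $k$, a constant stable product $\lambda_n\beta_n$, and $0\le\alpha_n\le1-\kappa$. The precise hypotheses are in Assumption 3.1. Let $x^*$ solve (1.3), and put $t_n=1+\sum_{j<n}\lambda_j$. For $\lambda_n=\lambda_1n^{-a}$ with $0<a\le1$, Theorem 4.3 states that

$$\frac{\|x_n-x^*\|}{\|x^*\|}\asymp\frac1{t_n}+\lambda_n^{2/3}\tag{1.4}$$

with any prescribed probability below one, provided that $n$ and $k$ are large and the right side is at least $k^{-1/4}$. The constants do not depend on the dimension. The lower bound concerns the actual trajectory from any fixed starting point of norm $O(\sqrt k)$. To our knowledge, neither inequality in (1.4) was known, even for (**FB**). Theorem 4.4 shows that the resulting exponent $2/5$ is optimal among fixed nonincreasing null sequences $(\lambda_n)$ as $k\to\infty$. Theorem 5.1 shows that Nesterov's inertia with restarts at least doubles it.

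The proof rests on one inequality, Lemma 3.3, which is used in two directions. It shows that the objective grows at least cubically away from $x^*$, which gives the upper bound. It also shows that replacing a fraction $p$ of the columns of $A$ moves $x^*$ by a relative amount of order at least $p^{1/3}$. By monotonicity, the same replacement moves $x_n$ by only $O(\sqrt{pt_n})$. Hence $x_n$ cannot be much closer to $x^*$ than $1/t_n$.

Several ideas come from elsewhere. Aldous and Percus [1] predicted a cubic law for near-optimal solutions of random combinatorial problems. Kac–Rice conditioning is combined with Gaussian comparison in [9], and our estimate of a Gaussian width by the distance to a box follows the method of [2]. The stability of an algorithm is set against the sensitivity of its target in [11]. The metric in which we analyze (1.2) is taken from [10].

## 2. Notations and preliminaries

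We write $\|\cdot\|$ for the Euclidean norm and the operator norm. For a vector $u$ of any length, $|u|:=\|u\|/\sqrt k$. For scalars, $|\cdot|$ is the absolute value. The symbols $u_I$ and $A_I$ denote restriction to the coordinates or columns in $I$.

The letters $c,C$ denote positive constants that may change from line to line and depend only on the numbers $\delta,\kappa,R$ in Assumption 3.1. Further dependence is indicated when it occurs. The number $\eta_0$ is a sufficiently small constant of this kind, and $k$ is always sufficiently large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-k^c)$.

We use Gaussian concentration, the Bernstein and Chernoff inequalities, and the usual bounds on extreme singular values of Gaussian matrices [18]. We also need two cases of the Gaussian min-max theorem [12, 17].

**Lemma 2.1.** *Let $\Gamma\in\mathbb R^{p\times k}$, $\xi\in\mathbb R^k$ and $\xi'\in\mathbb R^p$ have independent standard normal entries, and put $G(u)=\|\xi'\|\|u\|-\langle\xi,u\rangle$.*

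(i) *If $\Psi$ is continuous and positively homogeneous, then*
$$\mathbb P(\exists u:\|\Gamma u\|<\Psi(u))\le2\,\mathbb P(\exists u:G(u)<\Psi(u)).$$

(ii) *If $\mathcal K$ is nonempty, convex and compact, then $\mathbb P(\mathcal K\cap\ker\Gamma=\emptyset)\le2\,\mathbb P(\min_{\mathcal K}G>0)$.*

For Gaussian $A$ and fixed $b\ne0$, the linear program (1.3) is almost surely nondegenerate. Its solution $x^*$ is unique and has a support $S$ of size $l$. There is a unique $z^*$ with $v^*:=A^Tz^*\in\partial f(x^*)$, and the slacks $\sigma_i:=1-|v_i^*|$ are positive for $i\notin S$. Put

$$r=\frac{\|x^*\|}{\sqrt l},\qquad s=\frac{\|x^*\|_1}{l},\qquad\tau=\frac{\|z^*\|}{\sqrt l},\qquad\Delta(x)=\frac{\|x\|_1-\langle v^*,x\rangle}{k}.$$

The function $\Delta$ is nonnegative and sublinear, and $\Delta(x^*)=0$. On the feasible set it equals $(\|x\|_1-\|x^*\|_1)/k$. When $\|b\|^2=l$, duality gives $z^*=sb+\zeta$ with $\zeta\perp b$. We denote by $\Pi_0$ the orthogonal projection onto $(z^*)^\perp$.

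## 3. Technical lemmas

The following hypotheses are in force for the rest of the paper.

**Assumption 3.1.** The numbers $\delta,\kappa\in(0,1/2)$ and $R\ge1$ are fixed.

(I) $\delta k\le l\le(1-\delta)k$, and $A$ has independent $N(0,1/l)$ entries.

(II) The vectors $b$ and $x_1$ are deterministic, $\|b\|=\sqrt l$ and $|x_1|\le R$.

(III) The parameters are deterministic and satisfy $0<\lambda_n\le R$, $0\le\alpha_n\le1-\kappa$ and $\lambda_n\beta_n=\gamma$, where $\gamma\ge\kappa$ and $\gamma(1+\sqrt{k/l})^2\le1-\kappa$.

**Remark 3.1.** Random $b$ and $x_1$ that are independent of $A$ and satisfy the norm conditions in (II) are covered by conditioning. Since $\|A\|$ concentrates at $1+\sqrt{k/l}$, the last condition in (III) is the deterministic form of the hypothesis $\limsup\lambda_n\beta_n<1/\|A\|^2$ of [3].

**Lemma 3.1.** *W.o.p., $\gamma\|A\|^2\le1-\kappa/2$, and the $l$ singular values of $A$ and the numbers $r,s,\tau,|\Pi_0b|$ lie in $[c,C]$.*

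*Proof.* The assertions on $A$ are standard. They give $\|x^*\|_1\le\|A^T(AA^T)^{-1}b\|_1\le Ck$ and $\|z^*\|\le C\|v^*\|\le C\sqrt k$.

For a standard normal $\xi\in\mathbb R^k$, any $H>0$ and all $u$,

$$\langle\xi,u\rangle\le H\|u\|_1+\operatorname{dist}(\xi,[-H,H]^k)\,\|u\|.\tag{3.1}$$

For a large constant $H$, the distance is w.o.p. at most any prescribed multiple of $\sqrt k$. Lemma 2.1 (i) therefore gives $\|Au\|\ge\frac14\|u\|-H\|u\|_1/\sqrt l$ for all $u$. Taking $u=x^*$ shows that $r\le C$.

Next apply (3.1) to the standard normal vector $\xi=A^Tb$ and to $u=x^*$, with a larger $H$. The left side equals $l$, so $s\ge c$. Also $r,\tau\ge s$. Finally,
$$\|A^T\zeta\|=\|v^*-s\xi\|\ge\operatorname{dist}(c\xi,[-1,1]^k)\ge c\sqrt k$$
w.o.p., and $\|\Pi_0b\|=\|\zeta\|/\tau$. □

In particular, $d_n:=|x_n-x^*|$ is comparable with the relative error.

Let $\mathbb Q$ be the law of the Gaussian matrix conditioned only on the linear equations $Ax=b$ and $A^Tz=v$, evaluated at $(x,z,v)=(x^*,z^*,v^*)$. The next lemma allows us to work under $\mathbb Q$, and it counts the nearly degenerate coordinates.

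**Lemma 3.2.** (i) *Every event $\mathcal E$ satisfies $\mathbb P(\mathcal E\mid x^*,z^*,v^*)\le3l\,\mathbb Q(\mathcal E)^{1/2}$.*

(ii) *W.o.p., for all $\omega\in[k^{-1/2},1]$, both $\#\{i\in S:|x_i^*|\le\omega\}$ and $\#\{i\notin S:\sigma_i\le\omega\}$ lie in $[c\omega k,C\omega k]$.*

*Proof.* By invariance under signed permutations of the columns, we may condition on $S=\{1,\dots,l\}$ and $x_S^*>0$. Put $B=A_S$. For $x\in(0,\infty)^l$ and $\zeta\perp b$, define $r,s$, $z=sb+\zeta$ and $\tau$ as in Section 2. Consider the Gaussian field

$$F(x,\zeta)=(Bx-b,\;PB^Tz),$$

where $P$ projects onto $\mathbf 1^\perp$ and $\mathbf 1=(1,\dots,1)$. Since $\langle z,b\rangle=\langle\mathbf 1,x\rangle$, the field vanishes exactly when $Bx=b$ and $B^Tz=\mathbf 1$. Almost surely it has at most one zero. The conditioning event says that there is a zero with $\|A_{S^c}^Tz\|_\infty<1$.

The derivative of $F$ is block triangular. By Cramer's rule, its determinant at a zero has absolute value $s(\det B)^2$. The vector $Bx$ has law $N(0,r^2I)$. Given $Bx=b$, the vector $B^Tz$ is an isotropic Gaussian of variance $\tau^2$ on the hyperplane $\mathbf 1+x^\perp$, whose mean is at squared distance $l(1-s^2/r^2)$ from $\mathbf 1$. On this hyperplane $P$ has Jacobian $s/r$.

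The Kac–Rice formula [5] now gives three facts. First, $(x_S^*,\zeta)$ has density proportional to

$$(r\tau)^{1-l}\exp\Big\{-\frac l2\Big(\frac1{r^2}+\frac1{\tau^2}-\frac{s^2}{r^2\tau^2}\Big)\Big\}\,\mathbb P\big(\tau|N(0,1)|<1\big)^{k-l}\;\mathbb E_{\mathbb Q}(\det B)^2.\tag{3.2}$$

Second, given this pair, the $v_i^*$ with $i\notin S$ are independent $N(0,\tau^2)$ variables conditioned to lie in $(-1,1)$. Third, given $(x^*,z^*,v^*)$, the law of $A$ has density proportional to $(\det B)^2$ with respect to $\mathbb Q$.

In orthonormal bases beginning with the directions of $z$ and $x$, we have under $\mathbb Q$

$$B=\begin{pmatrix}m&w_1^T\\w_2&Z\end{pmatrix},\qquad m=\frac s{r\tau},\quad\|w_1\|^2=\tau^{-2}-m^2,\quad\|w_2\|^2=r^{-2}-m^2,$$

where $Z$ has independent $N(0,1/l)$ entries. Choose the second basis vectors along $w_1$ and $w_2$. Then $\det B=m\det Z-\|w_1\|\|w_2\|\det Z'$ up to sign, where $Z'$ is $Z$ without its first row and column. The two determinants are uncorrelated, so

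$$\mathbb E_{\mathbb Q}(\det B)^2=\Big(m^2+\frac l{l-1}\|w_1\|^2\|w_2\|^2\Big)\mathbb E(\det Z)^2.\tag{3.3}$$

The square of a $j\times j$ Gaussian determinant is a multiple of a product of independent $\chi^2_1,\dots,\chi^2_j$ variables. The fourth moment of the determinant is therefore $(j+1)(j+2)/2$ times its squared second moment. Thus $\mathbb E_{\mathbb Q}(\det B)^4\le8l^2(\mathbb E_{\mathbb Q}(\det B)^2)^2$, and the Cauchy–Schwarz inequality proves (i).

For the slacks, (ii) follows from the second fact, Lemma 3.1 and the Chernoff inequality. For $x^*$, let $\Omega$ be the event $r,s,\tau\in[c,C]$ of Lemma 3.1. On $\Omega$, at least $l/2$ coordinates of $x_S^*$ are at most a constant $H\ge2$. Changing one coordinate within $(0,H]$ changes $r,s,\tau$ by $O(1/l)$. By (3.3), it changes (3.2) by a bounded factor.

Let $X=\#\{i\in S:x_i^*\le\omega\}$ and $p_j=\mathbb P(X=j)$. Move one coordinate from $(0,\omega]$ to $(1,2]$, or from $(\omega,H]$ to $(0,\omega]$, and sum over the choice of coordinate. This gives

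$$j\,\mathbb P(X=j,\Omega)\le C\omega l\,p_{j-1},\qquad\omega(l/2-j)\,\mathbb P(X=j,\Omega)\le C(j+1)p_{j+1}.$$

Hence $p_j\le\frac12p_{j-1}+\mathbb P(\Omega^c)$ for $j\ge C\omega l$, and $p_j\le\frac12p_{j+1}+\mathbb P(\Omega^c)$ for $j\le c\omega l$. Iterating shows that $X\in[c\omega k,C\omega k]$ outside an event of probability $Cl(2^{-c\omega l}+\mathbb P(\Omega^c))$. A union bound over dyadic $\omega$ completes the proof. □

In the next lemma, $e$ and $\Pi$ may depend on $(x^*,z^*,v^*)$ and on randomness independent of $A$. The first term on the left of (3.4) will bound $|h|$ from above, and the second will bound it from below.

**Lemma 3.3.** *Let $\eta\in[k^{-1/3},\eta_0]$ and let $e$ satisfy $\|e\|=1$. Let $\Pi$ be an orthogonal projection of $\mathbb R^l$ of rank $p\ge l-\eta^2k$, with $\Pi z^*=0$ and $\|\Pi b\|\ge\frac12\|\Pi_0b\|$. Then w.o.p., for all $h\ne0$,*

$$\eta|h|+\frac{\langle e,h\rangle^2}{k|h|}\le C\Big(\eta^2+|\Pi Ah|+\frac{\Delta(x^*+h)}\eta\Big).\tag{3.4}$$

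*Proof.* Fix $(x^*,z^*,v^*)$ satisfying the bounds of Lemmas 3.1 and 3.2 (ii), and fix $e$ and $\Pi$. We may assume that $x^*\ge0$ and work under $\mathbb Q$. On $(x^*)^\perp$, the map $\sqrt l\,\Pi A$ is a standard Gaussian map into the range of $\Pi$, and it sends $x^*$ to $\sqrt l\,\Pi b$. After an independent uniform rotation of that range, it has the law of

$$\Gamma D,\qquad D=I+(\mu-1)\hat x\hat x^T,\quad\hat x=\frac{x^*}{\|x^*\|},\quad\mu=\frac{\sqrt l\,\|\Pi b\|}{\|\Gamma x^*\|},\tag{3.5}$$

with $\Gamma$ as in Lemma 2.1. W.o.p., $\mu\in[c,C]$.

Put $J=\{i\in S:x_i^*\le\eta\}$, and let $\Lambda$ be a large constant. Let $Y$ be the box with sides $[-1,0]$ for $i\in J$, $\{0\}$ for $i\in S\setminus J$, and $[-\Lambda\sigma_i/\eta,\Lambda\sigma_i/\eta]$ for $i\notin S$. Its support function is

$$\phi(u)=\sum_{i\in J}(u_i)_-+\frac\Lambda\eta\sum_{i\notin S}\sigma_i|u_i|.$$

The vector $w=\xi-\operatorname{proj}_Y\xi$ satisfies $\langle\xi,u\rangle\le\langle w,u\rangle+\phi(u)$. By Lemma 3.2 (ii),

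$$\mathbb E\|w\|^2\le l-c\,\#J+\sum_{i\notin S}\exp\Big(-\frac{\Lambda^2\sigma_i^2}{2\eta^2}\Big)\le l-c\eta k+\frac{C\eta k}\Lambda.$$

This is at most $p-c\eta k$ when $\Lambda$ is large and $\eta_0$ is small. Moreover $|\mathbb E\langle e,w\rangle|\le\sqrt{\#J}$, because $w_i$ is centered for $i\notin J$. The map $\xi\mapsto w$ is nonexpansive, so Gaussian concentration gives a number $m_0\ge c\sqrt k$ such that w.o.p.

$$\|w\|\le m_0,\qquad\|\xi'\|\ge m_0+c\eta\sqrt k,\qquad|\langle e,w\rangle|\le C\sqrt{\eta k}.$$

We bound $\langle w,u\rangle$ in two ways. One bound is $m_0\|u\|$. Splitting $u$ along $e$ gives the other,
$$m_0\Big(\|u\|-\frac{\langle e,u\rangle^2}{2\|u\|}\Big)+C\sqrt{\eta k}\,|\langle e,u\rangle|.$$
Put $U=\eta\|u\|$, $V=\langle e,u\rangle^2/\|u\|$ and $T=(\|\Gamma u\|+\phi(u))/\sqrt k$. By Lemma 2.1 (i), w.o.p. all $u\ne0$ satisfy $cU\le T$ and $cV-C\sqrt{UV}\le T$. Hence $U+V\le CT$. The same holds with $\hat x$ in place of $e$.

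Now take $u=Dh$. Then $\|u\|\asymp\|h\|$ and $|\langle e,h\rangle|\le|\langle e,u\rangle|+C|\langle\hat x,u\rangle|$. For $x=x^*+h$ we have

$$k\Delta(x)\ge2\sum_{i\in S}(x_i)_-+\sum_{i\notin S}\sigma_i|x_i|,\qquad(h_i)_-\le x_i^*+(x_i)_-.$$

Since also $\phi(\pm x^*)\le\eta\,\#J\le C\eta^2k$, it follows that
$$\phi(u)\le Ck\big(\eta^2+\Delta(x)/\eta+\eta^2|h|\big).$$
Insert this into $U+V\le CT$ and divide by $\sqrt k$. For small $\eta_0$, the term $C\eta^2|h|$ is absorbed on the left, which proves (3.4). □

A penalized problem prefers a residual that is a negative multiple of $z^*$. We now show that such a residual can be produced at small cost.

**Lemma 3.4.** *Let $\eta\in[k^{-1/3},\eta_0]$. W.o.p. there is $h$ with*
$$Ah=-\eta^{3/2}z^*/\gamma,\qquad|h|\le C\eta,\qquad\Delta(x^*+h)\le C\eta^3.$$

*Proof.* We work under $\mathbb Q$ as before and use (3.5) with $\Pi=\Pi_0$. For a large constant $C_1$, consider the convex compact set

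$$\mathcal K=\big\{w:\ |w|\le2\eta,\ \ \Delta(\tfrac12x^*+w)\le C_1\eta^3,\ \ |\langle w,x^*\rangle|+|\langle w,v^*\rangle|\le C_1\eta^2k\big\}.$$

We claim that $\ker\Gamma$ meets $\mathcal K-\eta^{3/2}x^*$ w.o.p. Let $J'=\{i\notin S:\sigma_i\le\Lambda\eta\}$ for a large constant $\Lambda$. Put $\tilde\xi_i=\xi_i$ if $i\in S$ and $2\eta|\xi_i|\le x_i^*$, or if $i\in J'$ and $\xi_iv_i^*>0$. Put $\tilde\xi_i=0$ otherwise. By Lemma 3.2 (ii),

$$\mathbb E\|\tilde\xi\|^2\ge l-C\eta k+c\Lambda\eta k.$$

The variables $\langle\tilde\xi,x^*\rangle$ and $\langle\xi,x^*\rangle$ are centered. The means of $\langle\tilde\xi,v^*\rangle$ and $\sum_{J'}|\tilde\xi_i|$ lie in $[0,C\Lambda\eta k]$. By Bernstein's inequality, these four variables, $\|\tilde\xi\|^2$ and $\|\xi'\|^2$ are w.o.p. within $\eta k$ of their means. Since
$$k\Delta(\tfrac12x^*+\eta\tilde\xi)=\eta\sum_{i\in J'}\sigma_i|\tilde\xi_i|,$$
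we get $\eta\tilde\xi\in\mathcal K$ if $C_1$ is large in terms of $\Lambda$. Using $\langle\xi,\tilde\xi\rangle=\|\tilde\xi\|^2$, we also get

$$G(\tilde\xi-\sqrt\eta\,x^*)\le\tfrac12\|\xi'\|^2+\tfrac12\|\tilde\xi-\sqrt\eta\,x^*\|^2-\langle\xi,\tilde\xi-\sqrt\eta\,x^*\rangle\le\tfrac12(l-\|\tilde\xi\|^2)+C\eta k.$$

Here $C$ does not depend on $\Lambda$, so the right side is negative for large $\Lambda$. Lemma 2.1 (ii) proves the claim.

Take $w\in\mathcal K$ with $\Gamma(w-\eta^{3/2}x^*)=0$, and let $h=D^{-1}(w-\eta^{3/2}x^*)$. Then $\Pi_0Ah=0$ and $h=w-\nu x^*$, where $\nu=\eta^{3/2}/\mu+O(\eta^2)$ lies in $[c\eta^{3/2},C\eta^{3/2}]$. Hence $|h|\le C\eta$, and sublinearity gives $\Delta(x^*+h)\le C_1\eta^3$. Moreover,
$$\langle z^*,Ah\rangle=\langle v^*,w\rangle-\nu sl\le-c\eta^{3/2}k.$$
Thus $Ah=-\nu'z^*$ with $\nu'\ge c\eta^{3/2}$. To obtain the stated coefficient, decrease $\eta_0$, apply this construction with a constant multiple of $\eta$, and multiply $h$ by a number in $(0,1]$. □

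For $\lambda>0$, define

$$E_\lambda(y)=\lambda\Delta(y)+\frac\gamma2\Big|Ay-b+\frac\lambda\gamma z^*\Big|^2.\tag{3.6}$$

This nonnegative function differs from $(\lambda f+\gamma g)/k$ by a constant.

**Lemma 3.5.** *There is an event $\mathcal G$ of overwhelming probability, determined by $A$, on which the conclusions of Lemmas 3.1 and 3.2 (ii) and the following assertions hold for all $\eta\in[k^{-1/3},\eta_0]$.*

(i) *$E_\lambda(y)\ge\lambda\eta^2\big(c|y-x^*|-\eta-\lambda\big)$ for all $y$ and all $\lambda>0$.*

(ii) *There is $h_\eta$ with $|h_\eta|\le C\eta$ and $E_\lambda(x^*+\lambda\eta^{-3/2}h_\eta)\le C\lambda\eta^3$ for $0<\lambda\le\eta^{3/2}$.*

(iii) *If $K\ge1$, $k^{-1/2}\le\lambda\le c/K$ and $E_\lambda(y)\le K\lambda^3$, then $|y-x^*|\ge c\lambda^{2/3}/K$.*

*Proof.* Apply Lemma 3.3 with $\Pi=\Pi_0$ and $e=v^*/\|v^*\|$, and Lemma 3.4, for dyadic values of $\eta/\eta_0$. Their conclusions extend to all $\eta$ with different constants.

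Let $h=y-x^*$ and $\varrho=Ah+\lambda z^*/\gamma$, so that $|\Pi_0Ah|\le|\varrho|$. For (i), multiply (3.4) by $\lambda\eta$ and use $\lambda\eta|\varrho|\le\lambda^2\eta^2+|\varrho|^2$. Assertion (ii) follows from Lemma 3.4 and the convexity of $\Delta$.

In (iii) we have $\Delta(y)\le K\lambda^2$ and $|\varrho|\le C\sqrt K\lambda^{3/2}$. Therefore
$$\langle v^*,h\rangle=\langle z^*,\varrho\rangle-\lambda\|z^*\|^2/\gamma\le-c\lambda k.$$
Now (3.4) with $\eta=\lambda^{2/3}$ gives $c\lambda^2/|h|\le CK\lambda^{4/3}$. □

We turn to the scheme. Put $M=I-\gamma A^TA$, $|u|_M^2=\langle Mu,u\rangle/k$ and $\rho_n=1+\alpha_n$. On $\mathcal G$, the norms $|\cdot|_M$ and $|\cdot|$ are equivalent. By (1.2), there is $v_n\in\partial f(y_n)$ with

$$x_n-y_n=\lambda_nv_n+\gamma A^T(Ax_n-b),\quad\text{that is,}\quad M(x_n-y_n)=\lambda_nv_n+\gamma A^T(Ay_n-b).\tag{3.7}$$

Thus $y_n$ attains the minimum in

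$$W_n:=\min_y\Big\{E_{\lambda_n}(y)+\tfrac12|y-x_n|_M^2\Big\}.\tag{3.8}$$

**Lemma 3.6.** *On $\mathcal G$, the following hold for all $n$, all $u$ and all $\eta\in[k^{-1/3},\eta_0]$.*

(i) $|x_{n+1}-u|_M^2\le|x_n-u|_M^2-2\kappa W_n+4E_{\lambda_n}(u)$.

(ii) $W_n\ge c\lambda_n\eta^2(d_n-C\eta-C\lambda_n)$.

(iii) *$|x_n|,|y_n|\le C$ and $|Ax_n-b|\le R_n$, where the $R_n$ are deterministic and $\sum_{j<n}R_j\le Ct_n$.*

*Proof.* In any inner product space,

$$\|x+\rho(y-x)-u\|^2=\|x-u\|^2-2\rho\langle x-y,y-u\rangle-\rho(2-\rho)\|x-y\|^2.\tag{3.9}$$

Apply this to the inner product of $|\cdot|_M$. By (3.7) and convexity, $\langle M(x_n-y_n),y_n-u\rangle/k\ge E_{\lambda_n}(y_n)-E_{\lambda_n}(u)$. Since $1\le\rho_n\le2-\kappa$, (i) follows.

Assertion (ii) follows from Lemma 3.5 (i) at $y_n$ and the inequality $\lambda_n\eta^2|x_n-y_n|\le\lambda_n^2\eta^2+|x_n-y_n|^2$.

For (iii), put $D_n=|x_n-x^*|_M$ and note that $E_{\lambda_n}(x^*)\le C\lambda_n^2$. Taking $u=x^*$ and $\eta=\eta_0$ in (i) and (ii) gives $D_{n+1}^2\le D_n^2-\lambda_n(cD_n-C)$. Hence $D_n\le C$. The point $y_n$ lies between $x_n$ and $x_{n+1}$, so it is bounded too. Finally,

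$$Ax_{n+1}-b=(I-\rho_n\gamma AA^T)(Ax_n-b)-\rho_n\lambda_nAv_n.$$

The eigenvalues of $\rho_n\gamma AA^T$ lie in $[c,2-\kappa]$, and $|v_n|\le1$. We can therefore take $R_1=C$ and $R_{n+1}=(1-c)R_n+C\lambda_n$. □

## 4. Convergence results for basis pursuit

We begin with an upper bound for nonincreasing step sizes.

**Theorem 4.1.** *Let Assumption 3.1 hold and let $(\lambda_n)$ be nonincreasing. On $\mathcal G$, for all $N<n$,*

$$d_n\le C\Big(\frac1{t_n-t_N}+\lambda_N^{2/3}+k^{-1/3}\Big).$$

*Proof.* Let $\eta\in[k^{-1/3},\eta_0]$ satisfy $\lambda_N\le\eta^{3/2}$. For $j\ge N$, put

$$u_j=x^*+\lambda_j\eta^{-3/2}h_\eta,\qquad e_j=|x_j-u_j|_M,\qquad\tilde e_j=|x_{j+1}-u_j|_M.$$

By monotonicity of $(\lambda_j)$ and Lemmas 3.5 (ii) and 3.6 (i),

$$|u_j-x^*|\le C\eta,\qquad\sum_{j\ge N}|u_{j+1}-u_j|\le C\eta,\qquad\tilde e_j^2\le e_j^2-2\kappa W_j+C\lambda_j\eta^3.\tag{4.1}$$

Lemma 3.6 (ii) then gives $\tilde e_j^2\le e_j^2-\lambda_j\eta^2(ce_j-C\eta)$. Distinguishing whether or not $e_j$ exceeds a large multiple of $\eta$, we obtain $\tilde e_j\le\max\{e_j-c\lambda_j\eta^2,C\eta\}$. Iterating this inequality and using (4.1) yields

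$$D_j\le\big(D_i-c\eta^2(t_j-t_i)\big)_++C_0\eta\qquad(N\le i\le j)\tag{4.2}$$

for a constant $C_0$.

Put $\bar\eta=\max\{H/(t_n-t_N),\lambda_N^{2/3},k^{-1/3}\}$, where $H$ is a large constant. If $\bar\eta>\eta_0$, the theorem follows from Lemma 3.6 (iii). Otherwise, starting at $N$, apply (4.2) successively with the scales $\eta_m=2^{-m}\eta_0\ge\bar\eta$. Stage $m$ starts with $D_i\le C\eta_m$, and it reaches $D_j\le C_0\eta_m$ at an index with $t_j-t_i\le C/\eta_m$. All the stages together increase $t_j$ by at most $2C/\bar\eta$, which is at most $t_n-t_N$ for large $H$. Extending the last stage up to $n$ gives $D_n\le2C_0\bar\eta$. □

The next lower bound needs no monotonicity. It also covers the weighted averages studied in [3, 4].

**Theorem 4.2.** *Let Assumption 3.1 hold. For every $\varepsilon\in(0,1)$ there are $c_\varepsilon>0$ and $k_\varepsilon$ with the following property. If $k\ge k_\varepsilon$, $t_n\le k^{3/10}$, and $\chi$ is a convex combination of $x_1,\dots,x_n$ with deterministic weights, then*

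$$\mathbb P\big(|\chi-x^*|\ge c_\varepsilon/t_n\big)\ge1-\varepsilon.$$

*Proof.* Put $\eta=c_1\varepsilon^3/t_n$ for a small constant $c_1$, and let $q=\lfloor\eta^3k\rfloor$. For large $k$ we have $\eta\in[k^{-1/3},\eta_0]$, and $q\to\infty$ uniformly as $k\to\infty$.

Choose a uniformly random set $I$ of $q$ indices. Let $A'$ be obtained from $A$ by replacing the columns in $I$ with independent copies. Primes denote the objects associated with $A'$, for the same $b$, $x_1$ and parameters.

Each of $A$ and $A'$ is independent of $I$, and $A_I'$ is independent of $(A,I)$. Suppose that $z$ is a function of $A$ with $|z|\le L$ on $\mathcal G$, and $y'$ is a function of $A'$ with $|y'|\le C$ on $\mathcal G'$. Then $\mathbb E[\mathbf 1_{\mathcal G}\|A_I'^Tz\|^2]\le CL^2q$ and $\mathbb E[\mathbf 1_{\mathcal G'}\|y_I'\|^2]\le Cq$. Consequently,

$$\mathbb E\big[\mathbf 1_{\mathcal G\cap\mathcal G'}\|A_I'^Tz\|\,\|y_I'\|\big]\le CLq.\tag{4.3}$$

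The same holds with $A$ and $A'$ exchanged.

*Step 1: the iterates move little.* Let $\bar A=[A,A_I']$. W.o.p., $\gamma\|\bar A\|^2\le1-\kappa/2$. Let $\mathcal G''$ be the intersection of this event with $\mathcal G\cap\mathcal G'$, and define $\bar M$ from $\bar A$ as $M$ was defined from $A$.

Embed both trajectories in $\mathbb R^{k+q}$, each with zeros at the columns that its own matrix lacks, and denote the embedded vectors by bars. Relations (3.7) remain true for $\bar A$ if we extend $v_j$ to

$$\bar v_j=\big(v_j,\ \beta_jA_I'^T(b-Ax_j)\big),$$

and extend $v_j'$ symmetrically. The common coordinates contribute a nonnegative amount to $\langle\bar v_j-\bar v_j',\bar y_j-\bar y_j'\rangle$, by monotonicity. On the other coordinates we use $(v_j)_i(y_j)_i\ge0$ and its primed version. Hence

$$\lambda_j\langle\bar v_j-\bar v_j',\bar y_j-\bar y_j'\rangle\ge-\gamma\,\Xi_j,$$

where
$$\Xi_j=\|A_I'^T(Ax_j-b)\|\,\|(y_j')_I\|+\|A_I^T(A'x_j'-b)\|\,\|(y_j)_I\|.$$

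Subtract the two versions of (3.7), and apply (3.9) to the differences with $u=0$. On $\mathcal G''$ this gives

$$|\bar x_{j+1}-\bar x_{j+1}'|_{\bar M}^2\le|\bar x_j-\bar x_j'|_{\bar M}^2+4\gamma\,\Xi_j/k.$$

Initially, $\mathbb E\|\bar x_1-\bar x_1'\|^2=2\,\mathbb E\|(x_1)_I\|^2\le Cq$. By (4.3) and Lemma 3.6 (iii), $\mathbb E[\mathbf 1_{\mathcal G''}\Xi_j]\le CR_jq$. Summing, and using $\|x_j-x_j'\|^2\le2\|\bar x_j-\bar x_j'\|^2$ and convexity, we obtain

$$\mathbb E\big[\mathbf 1_{\mathcal G''}|\chi-\chi'|^2\big]\le C\eta^3t_n.\tag{4.4}$$

*Step 2: the solution moves more.* Let $\tilde x$ be $x^{*\prime}$ with its coordinates in $I$ set to zero. Since $\bar A\bar x^*=\bar A\bar x^{*\prime}=b$,
$$\langle\bar A^T(z^*-z^{*\prime}),\ \bar x^*-\bar x^{*\prime}\rangle=0.$$
A common coordinate $i$ contributes at least $|x_i^{*\prime}|-v_i^*x_i^{*\prime}$ to this inner product. Estimating the other coordinates as in Step 1 gives

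$$k\Delta(\tilde x)\le\|A_I'^Tz^*\|\,\|x_I^{*\prime}\|+\|A_I^Tz^{*\prime}\|\,\|x_I^*\|.$$

By the moment bounds above and Markov's inequality, with probability at least $1-3\varepsilon-o(1)$,

$$|\chi-\chi'|^2\le\frac{C\eta^3t_n}\varepsilon,\qquad\Delta(\tilde x)\le\frac{C\eta^3}\varepsilon,\qquad|\tilde x-x^{*\prime}|^2\le\frac{C\eta^3}\varepsilon.\tag{4.5}$$

Let $\Pi$ project onto the orthogonal complement of $z^*$ and the columns of $A_I'$. Its rank is at least $l-q-1\ge l-\eta^2k$. The columns of $\Pi_0A_I'$ span a uniformly random $q$-dimensional subspace of $(z^*)^\perp$, so $\|\Pi b\|\ge\frac12\|\Pi_0b\|$ w.o.p.

By Lemma 3.2 (ii), at least $l/2$ entries of $x^*$ have modulus at least $c$. Hence $\|x_I^*\|^2\ge cq$ with probability $1-o(1)$. Let $e=x_I^*/\|x_I^*\|$, extended by zeros. The vector $h=\tilde x-x^*$ satisfies $\Pi Ah=0$ and $\langle e,h\rangle^2=\|x_I^*\|^2\ge c\eta^3k$. Lemma 3.3 and (4.5) give $c\eta^3/|h|\le C\eta^2/\varepsilon$, that is, $|h|\ge c\varepsilon\eta$.

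*Step 3: comparison.* For large $k$, with probability at least $1-4\varepsilon$,

$$|\chi-x^*|+|\chi'-x^{*\prime}|\ge c\varepsilon\eta-C\sqrt{\eta^3t_n/\varepsilon}\ge2c_2\varepsilon\eta,$$

where $c_2>0$ is a constant, provided that $c_1$ is small. Let $\mathcal B$ be the event $|\chi-x^*|<c_2\varepsilon\eta$. Given $I$ and the common columns, $A$ and $A'$ are independent and identically distributed. Jensen's inequality therefore yields
$$\mathbb P(\mathcal B)^2\le\mathbb P(\mathcal B\cap\mathcal B')\le4\varepsilon.$$
Replacing $\varepsilon$ by $\varepsilon^2/4$ completes the proof. □

The following proposition accounts for the second term in (1.4).

**Proposition 4.1.** *Let $(\lambda_n)$ be nonincreasing and let $K\ge1$. On $\mathcal G$, the following hold.*

(i) *Suppose that $\lambda_N\ge(2N)^{-3/5}$, that $\eta:=\lambda_N^{2/3}$ lies in $[k^{-1/3},\eta_0]$, and that $d_j\le K\eta$ for $N\le j\le2N$. Then $\min_{N\le j<2N}W_j\le CK^2\lambda_N^3$.*

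(ii) *There is $c_K>0$ such that $W_n\le K\lambda_n^3$ and $k^{-1/2}\le\lambda_n\le c_K$ imply $d_n\ge c_K\lambda_n^{2/3}$.*

*Proof.* (i) In the notation of (4.1), $e_{j+1}^2-\tilde e_j^2\le CK\eta|u_{j+1}-u_j|$. Summing (4.1) over $N\le j<2N$ gives $\sum W_j\le CK^2\eta^2+CN\lambda_N^3$. The hypothesis on $\lambda_N$ says that $\eta^2\le2N\lambda_N^3$.

(ii) Apply Lemma 3.5 (iii) to $y_n$, and note that $|x_n-y_n|\le C\sqrt K\lambda_n^{3/2}$. □

We can now prove the main result.

**Theorem 4.3.** *Let Assumption 3.1 hold with $\lambda_n=\lambda_1n^{-a}$ and $0<a\le1$. Put $\theta_n=t_n^{-1}+\lambda_n^{2/3}$, and let $\varepsilon\in(0,1)$. There are positive constants $c,C,n_0,k_0$, depending only on $\delta,\kappa,R,a,\lambda_1,\varepsilon$, such that*

$$\mathbb P\big(c\,\theta_n\le d_n\le C\theta_n\big)\ge1-\varepsilon$$

*whenever $n\ge n_0$, $k\ge k_0$ and $\theta_n\ge k^{-1/4}$. The upper bound holds w.o.p. for all these $n$ simultaneously.*

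*Proof.* In this proof the constants may also depend on $a$ and $\lambda_1$. Apply Theorem 4.1 with $N=\lfloor n/2\rfloor$ if $a<1$, and with $N=\lfloor\sqrt n\rfloor$ if $a=1$. On $\mathcal G$, this gives

$$d_n\le C(\theta_n+k^{-1/3})\quad\text{for all }n,\tag{4.6}$$

which is the upper bound. If $a\ge3/5$, then $\theta_n\asymp1/t_n$, and the lower bound follows from Theorem 4.2.

Suppose that $a<3/5$, so that $\theta_n\asymp\lambda_n^{2/3}$. Put $N=\lfloor n/2\rfloor$ and $\eta=\lambda_N^{2/3}$. By (4.6), $d_j\le C\eta$ and $|y_j-x^*|\le C\eta$ for $N\le j\le n$. For large $n$, Proposition 4.1 (i) gives an index $i\in[N,n)$ with $W_i\le C\lambda_n^3$. It remains to carry this bound forward to the index $n$.

Let $\pi_j=\lambda_{j+1}/\lambda_j$ and $u=x^*+\pi_j(y_j-x^*)$. By (3.6) and convexity, $E_{\lambda_{j+1}}(u)\le\pi_j^2E_{\lambda_j}(y_j)$. Moreover,
$$x_{j+1}-u=\alpha_j(y_j-x_j)+(1-\pi_j)(y_j-x^*).$$
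Since $\alpha_j\le1-\kappa$, it follows that

$$|x_{j+1}-u|_M^2\le|y_j-x_j|_M^2+\kappa^{-1}(1-\pi_j)^2|y_j-x^*|^2.$$

We have $1-\pi_j\le1/j$, so testing (3.8) at the index $j+1$ with $u$ gives $W_{j+1}\le W_j+C\eta^2/j^2$. Hence
$$W_n\le C\lambda_n^3+C\eta^2/N\le C\lambda_n^3.$$
Proposition 4.1 (ii) now yields $d_n\ge c\lambda_n^{2/3}$. □

Step sizes that are not powers of $n$ cannot improve the best exponent, as long as they are nonincreasing.

**Theorem 4.4.** *Let Assumption 3.1 hold, where $(\lambda_n)$ is a nonincreasing null sequence that does not depend on $k$. For every $\varepsilon\in(0,1)$ there are $c_\varepsilon>0$ and infinitely many $N$ such that, for all $k$ sufficiently large in terms of $N$,*

$$\mathbb P\Big(\max_{N\le n\le2N}d_n\ge c_\varepsilon N^{-2/5}\Big)\ge1-\varepsilon.$$

*Proof.* If $\lambda_{2^j}\le2^{-3j/5}$ for all large $j$, then $t_N\le CN^{2/5}$ for all large $N$, and Theorem 4.2 applies.

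Otherwise, take a large $j$ with $\lambda_{2^j}>2^{-3j/5}$. Let $i$ be the largest index in $[1,j]$ with $\lambda_{2^{i-1}}\le2\lambda_{2^i}$, and put $i=0$ if there is none. Then
$$R\ge\lambda_{2^i}\ge2^{j-i}\lambda_{2^j}>2^{2j/5-i}\ge2^{-3i/5}.$$
Thus $i\to\infty$ as $j\to\infty$. Taking $N=2^{i-1}$, we obtain infinitely many $N$ with $(2N)^{-3/5}\le\lambda_N\le2\lambda_{2N}$.

Fix a large such $N$, put $\eta=\lambda_N^{2/3}\ge(2N)^{-2/5}$, and let $k$ be large. Suppose that $\mathcal G$ holds. If $d_n>\eta$ for some $n\in[N,2N]$, we are done. If not, Proposition 4.1 (i) gives $n\in[N,2N]$ with $W_n\le C\lambda_n^3$, and part (ii) gives $d_n\ge c\eta$. □

## 5. Applications to the choice of parameters

Evaluating $\theta_n$ in Theorem 4.3 gives the following rates.

**Corollary 5.1.** *Under the hypotheses of Theorem 4.3, in its range of $n$ and $k$, and with probability at least $1-\varepsilon$,*

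$$\frac{\|x_n-x^*\|}{\|x^*\|}\asymp\begin{cases}n^{-2a/3},&0<a\le3/5,\\ n^{-(1-a)},&3/5\le a<1,\\ 1/\log n,&a=1.\end{cases}$$

*The constants are uniform over all sequences $0\le\alpha_n\le1-\kappa$.*

**Remark 5.1.** The experiment of [3] uses $\lambda_n=1/n$, $\gamma=1/(\|A\|^2+1)$ and $\alpha_n\le1/\sqrt2$. It does not specify the distribution of the data. In our model, with $\|A\|$ replaced by $1+\sqrt{k/l}$, these parameters satisfy Assumption 3.1. For both (**FB**) and (**NFBP**), the error is then of order $1/\log n$ for $n_0\le n\le\exp(k^{1/4}/2)$. The savings reported in [3] are compatible with this, since extrapolation may change the constants. The choice $\lambda_n=n^{-3/5}$, which also lies in $l^2\setminus l^1$, improves the order to $n^{-2/5}$.

For any square-summable step sizes satisfying Assumption 3.1, monotone or not, $t_n=O(\sqrt n)$. In its range, Theorem 4.2 then bounds the error of the iterates and of their weighted averages from below by a multiple of $n^{-1/2}$.

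These limits do not apply to every penalty method. To show this, we extrapolate along $y_n-y_{n-1}$ instead of $y_n-x_n$. Nesterov's inertia was brought to diagonal schemes in [14, 7], and restarting under a growth condition is a known technique [16].

**Algorithm 5.1.** Let $w_0$ be the starting point. For $j=1,2,\dots$, put $\lambda=2^{-6j/5}$, $x_1=y_0=w_{j-1}$ and $\vartheta_1=1$. For $n=1,\dots,2^j$, compute

$$\begin{cases}y_n=\mathbf{prox}_{\lambda f}\big(x_n-\gamma\nabla g(x_n)\big),\\ \vartheta_{n+1}=\tfrac12\big(1+\sqrt{1+4\vartheta_n^2}\big),\\ x_{n+1}=y_n+\dfrac{\vartheta_n-1}{\vartheta_{n+1}}(y_n-y_{n-1}).\end{cases}$$

Then set $w_j=y_{2^j}$.

**Theorem 5.1.** *Let $A$, $b$, $\gamma$ and the starting point satisfy Assumption 3.1. W.o.p., $|w_j-x^*|\le C\,2^{-4j/5}$ for every $j$ with $2^{-4j/5}\ge k^{-1/3}$. The point $w_j$ is computed in fewer than $2^{j+1}$ steps.*

*Proof.* We work on $\mathcal G$. At stage $j$, put $\eta_j=2^{-4j/5}=\lambda^{2/3}$ for $j\ge1$, and let $\hat w_j$ minimize $E_\lambda$. The analysis of Beck and Teboulle [6, Lemma 4.1 and Theorem 4.4] gives

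$$E_\lambda(w_j)\le E_\lambda(\hat w_j)+2\cdot4^{-j}|w_{j-1}-\hat w_j|^2.\tag{5.1}$$

It also shows that the points $\vartheta_ny_n-(\vartheta_n-1)y_{n-1}$ stay within distance $|w_{j-1}-\hat w_j|$ of $\hat w_j$. The same is true of $w_j$, which is a convex combination of these points.

Since $E_\lambda(\hat w_j)\le E_\lambda(x^*)\le C\lambda^2$, Lemma 3.5 (i) at the scale $\eta_0$ gives $|\hat w_j-x^*|\le C$. Hence $|w_j-x^*|\le C(j+1)$ for all $j$. When $k^{-1/3}\le\eta_j\le\eta_0$, parts (ii) and (i) of that lemma give $E_\lambda(\hat w_j)\le C\lambda\eta_j^3$ and $|\hat w_j-x^*|\le C\eta_j$.

Choose a large constant $j_0$, and put $H=\eta_0/\eta_{j_0}$. We prove by induction, for $j\ge j_0$, that
$$|w_{j-1}-x^*|\le H^{3/2}\eta_j.$$
For $j=j_0$ this holds because $Cj_0\le\eta_0^{3/2}2^{2j_0/5}$. Assume it for some $j$ with $\eta_j\ge k^{-1/3}$. Since $4^{-j}=\lambda\eta_j$, inequality (5.1) gives $E_\lambda(w_j)\le C\lambda(H\eta_j)^3$. Lemma 3.5 (i) at the scale $H\eta_j\le\eta_0$ then yields
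$$|w_j-x^*|\le CH\eta_j\le H^{3/2}\eta_{j+1},$$
provided that $H$ is large. The finitely many stages $j<j_0$ are covered by the bound $C(j+1)$. □

## 6. Conclusions

Under Assumption 3.1, with power step sizes and down to accuracy $k^{-1/4}$, the error of (**NFBP**) has the exact order $1/t_n+\lambda_n^{2/3}$. The first term arises because the iterates are less sensitive to the data than the solution is. The second is the bias of the penalty. They balance at $\lambda_n\asymp n^{-3/5}$, where the rate is $n^{-2/5}$. The extrapolation of [3] leaves this order unchanged, while Nesterov's inertia with restarts achieves $O(n^{-4/5})$.

We have not treated non-Gaussian matrices, parameters chosen from the data, or $\alpha_n\ge1$. Theorem 4.4 does not cover step sizes that are nonmonotone or tuned to a single final iteration. We also do not know whether the exponent $4/5$ is optimal for inertial penalty schemes.
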